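# Efficient Noncrossing Single-Index Quantile Regression Over an Interval of Quantile Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiang and Yu (2023) proved root-$n$ normality of a noncrossing estimator of single-index quantile coefficients on a grid of levels. We study the model on a compact interval of levels. We assume that the link and the coefficients have $s\ge2$ bounded derivatives, that the covariates have a positive continuous density on a compact convex set, and that the conditional density is Lipschitz. Given $s$ and a bound for the model, we construct a single-index estimator whose curves do not cross. Its coefficient process converges weakly and attains the semiparametric efficiency bound of the joint model, which can be strictly below the bound for one level. At interior points, the same estimator recovers the conditional quantile at an explicit rate determined by how the coefficients vary with the level. This rate is locally minimax at interior levels under a nonoscillation condition. Where the coefficients have a nonzero derivative, we also obtain a centered normal limit and the exact minimax constant.

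**KEYWORDS:** Crossing quantile curves; Minimax rate; Quantile process; Semiparametric efficiency; Single-index model

## 1. Introduction

Quantile regression (QR) describes how covariates act on each part of the distribution of a response (Koenker 2005). Write $Q(\tau|x)$ for the $\tau$th quantile of $Y$ given $X=x\in D\subset\mathbb R^p$, where $p\ge2$. A linear specification of $Q$ is often too rigid, and an unrestricted one can be estimated only slowly when $p$ is large. Between them lies the single-index model

$$Q(\tau|x)=g_0(\tau,x^\top\beta_0(\tau)),\qquad \beta_0(\tau)=(1,\gamma_0(\tau)^\top)^\top,\tag{1.1}$$

with unknown link $g_0$ and coefficients $\gamma_0$. Estimators at one level were studied by Chaudhuri et al. (1997), Wu et al. (2010), Kong and Xia (2012), and Ma and He (2016).

Curves fitted separately at different levels may cross. Remedies include isotonization (Dette and Volgushev 2008), constrained fitting (Bondell et al. 2010), and rearrangement (Chernozhukov et al. 2010). The work closest to ours is Jiang and Yu (2023), who imposed noncrossing constraints in (1.1) at levels $\tau_1<\dots<\tau_q$. Their main result, Theorem 2.1, requires the gaps between levels to be large relative to $(nh)^{-1/2}$, where $h$ is a bandwidth. It states that the constrained coefficient estimator has the same normal limit as the unconstrained one. Their Theorems 2.2 and 2.3 give the rate $n^{-2/5}$ for the link and the conditional quantile. To first order, the other levels contribute no information.

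For one level, Luo et al. (2014) derived the efficient score for the index, and Luo et al. (in press) developed locally efficient estimators in the partially linear single-index model. Wang et al. (in press) showed that pooling levels improves efficiency in linear QR. Chao et al. (2017) obtained process limits in partially linear QR. Pooling in (1.1) raises a further difficulty, because each level has its own unknown function of its own projection of $X$.

We assume (1.1) on an interval $T=[\tau_L,\tau_U]\subset(0,1)$. Under Conditions 1–3 below, our contributions are as follows.

i. We obtain noncrossing on all of $T\times D$, with no spacing condition, and a Gaussian limit for the whole coefficient process. The limit attains the efficiency bound of the joint model.

ii. We give a rate for the conditional quantile at interior points, for every coefficient curve $\gamma_0$. It is never slower than $n^{-s/(2s+1)}$. At interior levels where $\gamma_0$ satisfies a nonoscillation condition, no estimator has a better local minimax rate.

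iii. At interior levels with $\gamma_0'(\tau)\ne0$, we find the limit law, a consistent standard error, and the exact local minimax constant.

Our estimator adds weighted quantile residuals to an initial fit. Choosing weights to balance variance against worst-case bias follows Donoho (1994) and Hirshberg and Wager (2021). Giessing and Wang (2023) used this idea in linear QR. Our weights are signed measures over the levels.

Section 2 constructs the estimator and treats the coefficients. Section 3 treats the conditional quantile. Section 4 gives two examples, and Section 5 concludes. The proofs are in the supplementary material that follows.

## 2. Efficient Noncrossing Single-Index Quantile Regression

### 2.1. The Initial Estimator

Let $(Y_i,X_i)$, $i\le n$, be iid, and fix an integer $s\ge2$. For $g:T\times\mathbb R\to\mathbb R$ and $\gamma:T\to\mathbb R^{p-1}$, put $\theta=(g,\gamma)$, $\beta=(1,\gamma^\top)^\top$ and $Q_\theta(\tau,x)=g(\tau,x^\top\beta(\tau))$. Let $\|\cdot\|_{C^s}$ be the largest supremum norm of the derivatives of orders $0,\dots,s$, and define

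$$\Theta(B)=\{\theta\in C^s:\ \|\theta\|_{C^s}\le B,\ \ \partial_\tau Q_\theta\ge1/B\text{ on }T\times D\}.$$

The estimator uses $D$, $s$ and $B$. We write $x_{-1}=(x_2,\dots,x_p)^\top$ and $D^\circ$ for the interior of $D$.

Reserve the last $m=\lceil n/\log n\rceil$ observations, and put $N=n-m$. Let

$$\Psi_m(\theta)=\sup_{\tau\in T}\sup_G\Big|\frac1m\sum_{i>N}I(X_i\in G)\big[\tau-I\{Y_i\le Q_\theta(\tau,X_i)\}\big]\Big|,$$

where $G$ ranges over the boxes

$$\{x:\ u\le x^\top\beta(\tau)\le u+n^{-1/5},\ \ |x_{-1}-y|_\infty\le(\log n)^{-2}\},\qquad u\in\mathbb R,\ y\in\mathbb R^{p-1}.$$

This is a local residual criterion in the spirit of Davies and Kovac (2001). The initial estimator $\tilde\theta=(\tilde g,\tilde\gamma)$ minimizes it over $\Theta(B)$ to within $1/n$.

Put $\tilde Q=Q_{\tilde\theta}$, $\tilde f=1/\partial_\tau\tilde Q$ and $\tilde U_\tau=x^\top\tilde\beta(\tau)$. The derivative of $Q_\theta$ at $\tilde\theta$ in the direction $(a,b)$ is

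$$\tilde A[a,b](\tau,x)=a(\tau,\tilde U_\tau)+\partial_u\tilde g(\tau,\tilde U_\tau)\,x_{-1}^\top b(\tau).$$

Let $\varepsilon=n^{-3/8}$, $D_n=\{x\in D:\operatorname{dist}(x,\partial D)\ge1/\log n\}$ and $\tilde\Omega=\{(\tau,\tilde U_\tau(x)):\tau\in T,\ x\in D_n\}$. We show below that, with probability tending to one, the error $(a_0,b_0)=\theta_0-\tilde\theta$ lies in

$$\mathcal A=\big\{(a,b):\ \|(a,b)\|_{C^s}\le2B;\ \ |a|\le\varepsilon,\ |\nabla a|\le\varepsilon^{1/2}\text{ on }\tilde\Omega;\ \ |b|\le\varepsilon,\ |b'|\le\varepsilon^{1/2}\text{ on }T\big\}.$$

### 2.2. The Noncrossing Estimator of $Q(\tau|x)$

For a signed measure $w$ on $T$, let $|w|$ be its total variation, and put

$$\xi_w(v)=\int\{\tau-I(v\le\tau)\}\,w(d\tau).$$

For a linear target $\ell(a,b)$ and measures $\mathbf w=(w_1,\dots,w_N)$, define

$$\operatorname{var}(\mathbf w)=\frac1N\sum_{i\le N}\int_0^1\xi_{w_i}^2(v)\,dv,$$

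$$\operatorname{bias}_\ell(\mathbf w)=\sup_{(a,b)\in\mathcal A}\Big|\frac1N\sum_{i\le N}\int(\tilde f\tilde A[a,b])(\tau,X_i)\,w_i(d\tau)-\ell(a,b)\Big|.$$

Let $\mathbf w^\ell$ solve the convex problem

$$\begin{aligned}\Gamma_\ell=\min_{\mathbf w}\ &\{\operatorname{var}(\mathbf w)+N\operatorname{bias}_\ell^2(\mathbf w)\}\\ \text{s.t. }\ &\max_i|w_i|\le n^{1/3},\quad \frac1N\sum_i|w_i|\le(\log n)^2,\quad w_i=0\text{ if }X_i\notin D_n.\end{aligned}\tag{2.1}$$

A solution exists by weak-* compactness and lower semicontinuity. We estimate $\ell(a_0,b_0)$ by

$$\hat\ell=\frac1N\sum_{i\le N}\int\big[\tau-I\{Y_i\le\tilde Q(\tau,X_i)\}\big]\,w_i^\ell(d\tau).$$

Divide $T$ into $2^J$ intervals of equal length $\delta$, where $J=\lceil(\log_2n)/3\rceil$.

**Step 1: Correct the coefficients.** For each coordinate $k$, the targets of generation 0 are $b_k(\tau_L)$ and $b_k(\tau_U)$. Those of generation $j=1,\dots,J$ are

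$$b_k\{(t+t')/2\}-\{b_k(t)+b_k(t')\}/2,$$

where $[t,t']$ runs over the $2^{j-1}$ equal subintervals of $T$. Let $\hat b$ be the unique continuous piecewise linear function on the grid with $\ell(\hat b)=\hat\ell$ for all these targets.

**Step 2: Correct the link.** A node is a point $z=(\tau,u)$ with $\tau$ on the grid and $u\in\delta\mathbb Z$. At nodes in $\tilde\Omega$, put $\hat a(z)=\hat\ell$ for the target $\ell(a,b)=a(z)$. At other nodes, put $\hat a(z)=0$. Interpolate bilinearly.

**Step 3: Update.** Put $(\hat g,\hat\gamma)=\tilde\theta+\hat\lambda(\hat a,\hat b)$ and $\hat Q(\tau|x)=\hat g(\tau,x^\top\hat\beta(\tau))$. Here $\hat\lambda$ is the largest step in $[0,1]$ for which

$$\hat Q(\tau'|x)-\hat Q(\tau|x)\ge(\tau'-\tau)/(2B)\quad\text{for all }\tau<\tau'\text{ in }T\text{ and }x\in D.\tag{2.2}$$

The set of such steps is closed and contains zero. Thus $\hat Q$ always has the form (1.1), and its curves never cross.

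### 2.3. Asymptotic Normality and Efficiency

**Condition 1:** $D$ is compact and convex with nonempty interior. The density $p_X$ of $X$ is continuous and positive on $D$, and zero elsewhere.

**Condition 2:** Model (1.1) holds on $T\times D$, with $\theta_0=(g_0,\gamma_0)\in\Theta(B_0)$ for some $B_0<B$. For each $\tau\in T$, $Q(\tau|\cdot)$ is not constant on $D$.

**Condition 3:** The conditional distribution function $F(y|x)$ has a density that is bounded and Lipschitz in $y\in\mathbb R$, uniformly in $x$.

**Remark 2.1.** With $s=2$, the link has the two derivatives in the index that Jiang and Yu (2023) assume. Unlike them, we require the model and its smoothness over an interval of levels, and we impose Conditions 1 and 3 on the full covariate vector. The link need not be monotone in the index. The model need not hold outside $T$.

Write $U_\tau=x^\top\beta_0(\tau)$ and $\dot g(\tau,x)=\partial_ug_0(\tau,U_\tau)$. The conditional density at $Q(\tau|x)$ is $f(\tau,x)=1/\partial_\tau Q(\tau|x)$. The rank $V=F(Y|X)$ is uniform and independent of $X$. Put

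$$A[a,b](\tau,x)=a(\tau,U_\tau)+\dot g(\tau,x)\,x_{-1}^\top b(\tau).$$

Let $\mathcal H$ consist of the functions $A$ with $A,\partial_\tau A\in L^2(T\times D)$. For $A\in\mathcal H$, extend $fA(\cdot,x)$ linearly on each side of $T$ so that it vanishes at 0 and 1. Define

$$S_A(v,x)=-\partial_\tau(fA)(v,x),\qquad \|A\|^2=ES_A^2(V,X).$$

Let $\mathcal T$ be the closure in $\mathcal H$ of $\{A[a,b]:\|(a,b)\|_{C^s}<\infty\}$. As shown in Section S.1, there is a unique vector $\psi_\tau(V,X)$ with coordinates in $\{S_A:A\in\mathcal T\}$ such that

$$E(\psi_\tau S_{A[a,b]})=b(\tau)\quad\text{for all }(a,b).\tag{2.3}$$

Put $\Sigma(\tau,\tau')=E\psi_\tau\psi_{\tau'}^\top$. In particular,

$$c^\top\Sigma(\tau,\tau)c=\sup\big[\{c^\top b(\tau)\}^2:\ \|A[a,b]\|\le1\big].$$

For comparison, fix $\tau$ and define, for $k=0,1$,

$$X^{(k)}=X_{-1}-\frac{E(f^{k+1}X_{-1}|U_\tau)}{E(f^{k+1}|U_\tau)},\qquad \phi_k=\big\{E(f^{k+1}\dot g^2X^{(k)}X^{(k)\top})\big\}^{-1}f^k\dot gX^{(k)},$$

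and $\Sigma_k(\tau)=\tau(1-\tau)E\phi_k\phi_k^\top$. The matrix $\Sigma_0$ is the sandwich covariance for the unweighted check loss. It equals the matrix in Theorem 2.1 of Jiang and Yu (2023) when $f(\tau,X)$ depends on $X$ only through $U_\tau$. The matrix $\Sigma_1$ is the efficiency bound for one level (Luo et al. 2014).

**Theorem 2.1.** *Under Conditions 1–3, the following statements hold.*

*(i) $P(\hat\lambda=1)\to1$.*

*(ii) $\sqrt n(\hat\gamma-\gamma_0)$ converges weakly in $C(T,\mathbb R^{p-1})$ to a centered Gaussian process with covariance $\Sigma$. For each $\tau\in T$,*

$$\sqrt n\{\hat\gamma(\tau)-\gamma_0(\tau)\}=n^{-1/2}\sum_{i=1}^n\psi_\tau(V_i,X_i)+o_P(1).$$

*(iii) $\psi_\tau$ is the efficient influence function for $\gamma_0(\tau)$ in the model given by Conditions 1–3. Hence $\hat\gamma$ is regular and efficient at every finite set of levels.*

*(iv) $\Sigma(\tau,\tau)\le\Sigma_1(\tau)\le\Sigma_0(\tau)$ in the positive semidefinite order.*

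Example 1 in Section 4 shows that the first inequality can be strict in every direction and at every level.

## 3. Estimation of the Conditional Quantile

### 3.1. The Rate of Convergence

The accuracy of $\hat Q(\tau|x)$ depends on how far the coefficients move near $\tau$. Define

$$\Lambda_\tau(t)=\max_{\tau'\in T,\ |\tau'-\tau|\le t}|\gamma_0(\tau')-\gamma_0(\tau)|,\qquad R_\tau(h)=\int_0^1\frac{dt}{h+\Lambda_\tau(t)}.$$

Let $h_n$ be the unique solution of $nh^{2s}=R_\tau(h)$, and put $r_n(\tau)=h_n^s$. Since $R_\tau(h)\le1/h$, we have $r_n(\tau)\le n^{-s/(2s+1)}$.

**Theorem 3.1.** *Under Conditions 1–3, for every $\tau\in T$ and $x\in D^\circ$,*

$$\hat Q(\tau|x)-Q(\tau|x)=O_P\{r_n(\tau)\}.$$

*The same bound holds for $\hat g-g_0$ at $(\tau,U_\tau(x))$.*

Say that $\gamma_0$ has *order* $k\ge1$ at $\tau$ if, for $\tau'$ near $\tau$ and positive constants $c,C$,

$$|\gamma_0(\tau')-\gamma_0(\tau)|\ge c|\tau'-\tau|^k,\qquad |\gamma_0'(\tau')|\le C|\tau'-\tau|^{k-1}.$$

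Then $\Lambda_\tau(t)\asymp t^k$, and integration gives the following rates. The estimator does not need to know which case applies.

| $\gamma_0$ near $\tau$ | $R_\tau(h)$ | $r_n(\tau)$ |
|---|---|---|
| constant | $h^{-1}$ | $n^{-s/(2s+1)}$ |
| order $k>1$ | $h^{-1+1/k}$ | $n^{-s/(2s+1-1/k)}$ |
| order $1$ | $\log(1/h)$ | $(\log n/n)^{1/2}$ |

### 3.2. Asymptotic Normality

Let $e(\tau,x)=(1,x_{-1}^\top\gamma_0'(\tau))^\top$, and define the $2\times2$ matrix

$$M(\tau,u)=\int(p_Xf^2ee^\top)\big(\tau,(u-y^\top\gamma_0(\tau),y)\big)\,dy.\tag{3.1}$$

This is the density of $U_\tau$ at $u$ times $E(f^2ee^\top|U_\tau=u)$. At interior index values, it is positive definite exactly when $\gamma_0'(\tau)\ne0$.

**Theorem 3.2.** *Assume Conditions 1–3. Let $\tau\in(\tau_L,\tau_U)$, $x\in D^\circ$ and $\gamma_0'(\tau)\neq0$. Then*

$$\sqrt{\frac n{\log n}}\,\{\hat Q(\tau|x)-Q(\tau|x)\}\xrightarrow{L}\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac1{4\pi s\sqrt{\det M(\tau,U_\tau(x))}}.$$

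*The same limit holds for $\hat g-g_0$ at $(\tau,U_\tau(x))$. If $\mathbf w$ solves (2.1) at a node nearest to $(\tau,x^\top\hat\beta(\tau))$, then $\operatorname{var}(\mathbf w)/\log n\to\sigma^2$ in probability.*

**Remark 3.1.** Since $\partial_\tau A[a,0]=e^\top\nabla a$, the leading part of the information about the link is $\int\nabla a^\top M\nabla a$. When $M$ is nonsingular, the sample is informative about both partial derivatives of the link. Hall and Yatchew (2007) showed that direct observations of derivatives accelerate nonparametric rates. Here that information comes from the model itself.

### 3.3. Lower Bounds

Let $\mathcal P(d)$ contain the laws obtained by replacing $g_0$ with $g_0+a$, where $\|a\|_{C^s}\le d$ and $a$ vanishes for levels near the ends of $T$. The curve $\gamma_0$, the law of $X$, and the quantiles outside $T$ are unchanged. For small $d$, these laws satisfy Conditions 1–3 with common constants. The infima below are over all estimators $\check Q$.

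**Theorem 3.3.** *Assume Conditions 1–3. Let $\tau\in(\tau_L,\tau_U)$ and $x\in D^\circ$, and let $d>0$ be small.*

*(i) The bound in Theorem 3.1 is uniform over $\mathcal P(d)$. Suppose that the nonoscillation condition*

$$t\int_{\tau-t}^{\tau+t}|\gamma_0'(v)|^2dv\le C\Lambda_\tau^2(t)\quad\text{for all small }t>0\tag{3.2}$$

*holds. Then, for some $c>0$,*

$$\liminf_n\ \inf_{\check Q}\sup_{P\in\mathcal P(d)}P\{|\check Q-Q_P(\tau|x)|\ge c\,r_n(\tau)\}\ge1/4.$$

*(ii) Suppose that $\gamma_0'(\tau)\ne0$. Let $L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then, for $Z\sim\mathcal N(0,1)$,*

$$\liminf_n\ \inf_{\check Q}\sup_{P\in\mathcal P(d)}E_PL\big[\sqrt{n/\log n}\,\{\check Q-Q_P(\tau|x)\}\big]\ge EL(\sigma Z).$$

*The estimator $\hat Q$ attains this bound on taking $\limsup_n$ and then letting $d\to0$.*

Condition (3.2) holds in all three rows of the table. In particular, it holds at every interior level when $\gamma_0$ is real analytic.

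## 4. Examples

**Example 1: A strict efficiency gain.** Suppose that

$$Y=m_0(X^\top\beta_0)+\sigma_0(X^\top\beta_0)\,\epsilon,$$

with $\epsilon$ independent of $X$ and $\sigma_0>0$, and that Conditions 1–3 hold. If $m_0'$ and $\sigma_0'$ are linearly independent on the range of the index, then $\Sigma_1(\tau)-\Sigma(\tau,\tau)$ is positive definite for every $\tau\in T$. The proof is in Section S.8. This covers the heteroscedastic Design 2 of Jiang and Yu (2023). In that design, $\hat\gamma(\tau)$ has strictly smaller asymptotic variance than their estimator, and than any estimator that is regular in the model for one level.

**Example 2: Different rates in one model.** Let $X$ be uniform on $[0,1]^2$, and let

$$Q(\tau|x)=10\tau+\sin\{x_1+(\tau-1/2)^2x_2\},\qquad\tau\in[0.1,0.9],$$

with tails satisfying Condition 3. For $s=2$ and interior $x$, the local minimax rate is $n^{-4/9}$ at the median and $(\log n/n)^{1/2}$ at every other interior level. The estimator attains both, and both are faster than $n^{-2/5}$.

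## 5. Conclusion

Under Conditions 1–3, one noncrossing estimator is efficient for the coefficients and adapts its accuracy for the link to the movement of the index.

The results are asymptotic, with fixed $p$ and known $D$, $s$ and $B$. The initial fit is a nonconvex problem, and we have not studied numerical performance. When (3.2) fails, Theorem 3.1 still holds, but we do not claim that its rate is optimal.

## Supplementary Material: Proofs

Positive constants $c,C$ may change between occurrences, and $n$ is large. Put $\eta_n=n^{-0.51}$. Let $\mathcal F$ be generated by the reserved observations and all covariates. The weights are $\mathcal F$-measurable, and $V_1,\dots,V_N$ are independent uniforms given $\mathcal F$. We write $P_N$ for the empirical mean over $i\le N$ and $\|\cdot\|_k$ for the $L^k(D)$ norm.

We use two standard inequalities.

* *Bernstein.* Let $Z_i$ be independent and centered, with $|Z_i|\le K$ and average variance at most $v$. Then $P\{|N^{-1}\sum Z_i|>\sqrt{2vt/N}+Kt/N\}\le2e^{-t}$. Integration gives the corresponding bounds for moments and maxima.
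* *Relative deviations.* Over the sets of probability at most $l$ in a fixed VC class, the empirical measure of $m$ observations has uniform error $O_P(\sqrt{l\log m/m}+\log m/m)$. This holds uniformly in the law (Boucheron et al. 2005, Theorem 5.1).

### S.1. The Tangent Space

The function $f$ is bounded above and away from zero, and $\partial_\tau f$ is bounded. Hence $\|A\|^2$ is equivalent to $\iint\{A^2+(\partial_\tau A)^2\}$, and $\sup_\tau\|A(\tau,\cdot)\|_2\le C\|A\|$. Direct integration gives

$$\int_0^1\xi_w(v)S_A(v,x)\,dv=\int(fA)(\tau,x)\,w(d\tau).\tag{S.1}$$

A *family* is a collection of measures $\mu_x(d\tau)=q(\tau,x)\nu(d\tau)$, where $q$ is bounded and $\nu$ is a finite positive measure on $T$. For a family, put

$$\mu(A)=\iint Aq\,dx\,d\nu,\qquad W_x=\mu_x/(p_Xf),\qquad \xi^\mu=\xi_{W_X}(V).$$

By (S.1), $E(\xi^\mu S_A)=\mu(A)$. As a function of $V$, $\xi^\mu$ is centered and constant on each side of $T$, so it is itself of the form $S_A$. Therefore

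$$\{E(\xi^\mu)^2\}^{1/2}=\sup_{\|A\|\le1}|\mu(A)|.\tag{S.2}$$

By Condition 2 and compactness of $T$, there is a nonnegative $\kappa\in C_c^\infty(D^\circ)$ with $\inf_\tau\int\kappa\dot g^2dx>0$. The operators

$$\mathcal D_j=\partial_{x_{j+1}}-\gamma_{0j}(\tau)\partial_{x_1},\qquad j=1,\dots,p-1,$$

annihilate functions of $U_\tau$. Define

$$\omega_j(\tau,x)=-\frac{\dot g\,\mathcal D_j\kappa}{\int\kappa\dot g^2dx},\qquad b_A(\tau)=\int\omega(\tau,x)A(\tau,x)\,dx,\qquad \Pi A=A-A[0,b_A].$$

Integration by parts, as in average derivative estimation, gives

$$b_{A[a,b]}=b,\qquad \Pi A[a,b]=A[a,0].\tag{S.3}$$

Both $\omega$ and $\dot g$ are bounded and Lipschitz in $\tau$. Thus $\|b_A\|_{H^1(T)}\le C\|A\|$, and $\Pi$ is bounded on $\mathcal H$. The Riesz theorem on $\mathcal T$ now gives (2.3), together with

$$E|\psi_\tau-\psi_{\tau'}|^2\le C|\tau-\tau'|.\tag{S.4}$$

Let $\Pi^*\mu$ be the family in which $q$ is replaced by $q-\omega^\top\int q\dot gx_{-1}dx$. Then $(\Pi^*\mu)(A)=\mu(\Pi A)$.

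Call a family *simple* if $\nu$ has finite support and $q$ vanishes for $x$ outside a compact subset of $D^\circ$. A family *represents* $\ell$ if $\mu(A[a,b])=\ell(a,b)$ for all $(a,b)$. The next lemma approximates the efficiency bound by finitely many moment conditions, in the manner of Chamberlain (1987).

**Lemma S.1.** *Let $\ell$ be a finite linear combination of values of the coordinates of $b$, and let $\psi_\ell$ be the same combination for $\psi$. The infimum of $E(\xi^\mu)^2$ over simple families representing $\ell$ is $E\psi_\ell^2$.*

*Proof.* By (S.3), these $\xi^\mu$ form a nonempty affine set. Let $S_A$ be the element of least norm in its closure. Then $E(S_AS_{A[a,b]})=\ell(a,b)$, and $\mu(A)=0$ for every simple family representing zero. It suffices to prove $A\in\mathcal T$, since then $S_A=\psi_\ell$.

Fix $\tau\in T$ and $\chi\in C_c^\infty(D^\circ)$, and let $\delta_\tau$ be the point mass at $\tau$. The family $\Pi^*\{(\mathcal D_j\chi)\delta_\tau\}$ is simple and represents zero. Hence $\mathcal D_j\Pi A(\tau,\cdot)=0$ in the sense of distributions on $D^\circ$.

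Take $x_*\in D^\circ$ and a smooth compactly supported probability density $k$ on $\mathbb R^p$. For small $t>0$, define

$$A_t(\tau,x)=\int(\Pi A)\big(\tau,\ x_*+(1-t)(x-x_*)-t^2y\big)k(y)\,dy.$$

By convexity, this is defined on an open convex neighborhood $D_t$ of $D$. It is a smooth function of $x$ with values in $H^1(T)$, and $\mathcal D_jA_t=0$. Continuity of translations and dilations in $L^2$ gives $A_t\to\Pi A$ in $\mathcal H$.

The hyperplane sections of $D_t$ are connected, so $A_t(\tau,x)=a_t(\tau,U_\tau)$ for some $a_t$. Locally, $a_t(\tau,u)=A_t(\tau,(u-y^\top\gamma_0(\tau),y))$ for a fixed $y$. Thus $a_t$ is locally $H^1$ on a neighborhood, in $T\times\mathbb R$, of the compact set $\{(\tau,U_\tau(x)):\tau\in T,\ x\in D\}$.

Multiply $a_t$ by a cutoff equal to one on this set, and approximate the product in $H^1(T\times\mathbb R)$ by smooth functions of compact support. The map $a\mapsto A[a,0]$ is bounded from $H^1(T\times\mathbb R)$ to $\mathcal H$. Hence $A_t\in\mathcal T$, and so $\Pi A\in\mathcal T$. Smooth approximation of $b_A$ in $H^1(T)$ gives $A[0,b_A]\in\mathcal T$. ∎

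### S.2. The Initial Estimator

**Lemma S.2.** *The event $E_n=\{(a_0,b_0)\in\mathcal A\}$ has probability tending to one.*

*Proof.* Put $l=n^{-1/5}$ and $\rho=(\log n)^{-2}$. Let $\Psi$ be the population version of $\Psi_m$.

On a box $G$, the function $Q_\theta(\tau,\cdot)$ is within $Bl^2$ of an affine function. The event $\{X\in G,\ Y\le Q_\theta(\tau,X)\}$ therefore lies between two intersections of $2p+1$ half-spaces. Their probabilities are $O(l)$ and differ by $O(l^3)$. The relative deviation inequality gives

$$\sup_{\theta\in\Theta(B)}|\Psi_m(\theta)-\Psi(\theta)|=O_P(n^{-3/5}\log n).$$

Since $\Psi(\theta_0)=0$, the same bound holds for $\Psi(\tilde\theta)$.

Fix $\tau$ and let $\Delta=Q-\tilde Q$. In the coordinates $u=\tilde U_\tau$ and $y=x_{-1}$,

$$\Delta=g_0(\tau,u+y^\top b_0)-\tilde g(\tau,u),\qquad |\partial_u^2\Delta|\le2B,\qquad|\nabla_y\Delta|\le B|b_0|.$$

Let $x\in D$ be at distance at least $1/(2\log n)$ from $\partial D$. The two boxes having $x$ at the center of a face $u=\text{const}$ lie in $D$. On one of them, chosen by the sign of $\partial_u\Delta(x)$,

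$$\operatorname{sign}\{\Delta(x)\}\,\Delta\ge|\Delta(x)|-C(l^2+\rho|b_0|).$$

By Conditions 2 and 3, $\tau-F(\tilde Q|\cdot)$ has the sign of $\Delta$ and modulus at least $c|\Delta|$. Integrating over the box yields

$$|\Delta(x)|\le C\{l^2+\rho|b_0(\tau)|+\Psi(\tilde\theta)/(l\rho^{p-1})\}.\tag{S.5}$$

Define $\tilde{\mathcal D}_j$ with $\tilde\gamma$ in place of $\gamma_0$. Then $\tilde{\mathcal D}_j\Delta=\dot g\,b_{0j}$, so

$$\int\Delta\,\tilde{\mathcal D}_j(\kappa\dot g)\,dx=-b_{0j}\int\kappa\dot g^2dx.$$

Hence $|b_0(\tau)|\le C\sup_{\operatorname{supp}\kappa}|\Delta|$. As $\rho\to0$, the middle term in (S.5) can be absorbed. It follows that $\Delta$, $b_0$ and $a_0(\tau,\tilde U_\tau)$ are all $O_P\{n^{-2/5}(\log n)^{2p-1}\}$, uniformly over $\tau$ and these $x$.

The second derivatives of $a_0$ and $b_0$ are bounded. One-sided difference quotients with step $l$ therefore bound $\nabla a_0$ on $\tilde\Omega$, and $b_0'$ on $T$, by $O_P\{n^{-1/5}(\log n)^{2p-1}\}$. The two rates are $o(\varepsilon)$ and $o(\varepsilon^{1/2})$. ∎

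From now on we work on $E_n$. On $T\times D_n$, we have

$$|Q-\tilde Q|+|U_\tau-\tilde U_\tau|\le C\varepsilon,\qquad |\tilde f-f|+|\partial_u\tilde g(\tau,\tilde U_\tau)-\dot g|\le C\varepsilon^{1/2}.$$

Taylor expansion then gives, uniformly on $T\times D_n$ and over $(a,b)\in\mathcal A$,

$$\tilde f\tilde A[a,b]=fA[a,b]+O(\varepsilon^{3/2}),\qquad \tau-F(\tilde Q|x)=\tilde f\tilde A[a_0,b_0]+O(\varepsilon^{3/2}).\tag{S.6}$$

Note that $\varepsilon^{3/2}(\log n)^2=o(\eta_n)$. Write $\xi_i^\ell=\xi_{w_i^\ell}(V_i)$ and $\operatorname{bias}_\ell=\operatorname{bias}_\ell(\mathbf w^\ell)$. If $\alpha>0$ and $\alpha(a,b)\in\mathcal A$, then (S.1) and (S.6) imply

$$\Big|\frac1N\sum_iE\{\xi_i^\ell S_{A[a,b]}(V_i,X_i)\mid\mathcal F\}-\ell(a,b)\Big|\le\frac{\operatorname{bias}_\ell+\eta_n}{\alpha}.\tag{S.7}$$

### S.3. Two Lemmas on the Weights

**Lemma S.3.** *With probability tending to one, every target in Steps 1 and 2 satisfies*

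$$\Big|\hat\ell-\ell(a_0,b_0)-\frac1N\sum_i\xi_i^\ell\Big|\le\operatorname{bias}_\ell+\eta_n.$$

*Proof.* By (S.6), $|E(\hat\ell|\mathcal F)-\ell(a_0,b_0)|\le\operatorname{bias}_\ell+\eta_n/2$. The $i$th summand of $\hat\ell$ differs from $\xi_i^\ell$ by

$$\int\{I(Y_i\le Q)-I(Y_i\le\tilde Q)\}\,dw_i^\ell.$$

This is bounded by $n^{1/3}$ and has conditional second moment at most $C\varepsilon|w_i^\ell|^2$. By the constraints in (2.1), the average of these moments is at most $Cn^{-1/24}(\log n)^2$. Apply Bernstein's inequality with $t=\log n$ and a union bound over the $O(n^{2/3})$ targets. The resulting deviation is $O\{n^{-1/2-1/48}(\log n)^{3/2}\}=o(\eta_n)$. ∎

Call a sequence of families *admissible* if $q$ vanishes for $x$ outside a fixed compact convex set $K\subset D^\circ$, and

$$\int\|q(\tau,\cdot)\|_1d\nu\le C\log n,\quad \int\|q(\tau,\cdot)\|_2d\nu\le Cn^{1/8},\quad \int\sup_x|q(\tau,x)|\,d\nu\le Cn^{1/4}.$$

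A fixed simple family is admissible, and $\Pi^*$ preserves admissibility.

**Lemma S.4.** *Let $\mu$ be nonrandom and admissible. Suppose that $|\mu(A[a,b])-\ell(a,b)|\le d_n$ whenever $\|(a,b)\|_{C^s}\le2B$. Then, on $E_n$ and outside an event of probability $O(1/n)$,*

$$\Gamma_\ell\le\operatorname{var}(W_{X_1},\dots,W_{X_N})+N(d_n+\eta_n)^2.$$

*Proof.* The measures $W_{X_i}$ have total variation at most $Cn^{1/4}$, with expectation $O(\log n)$. By Bernstein's inequality, they satisfy the constraints in (2.1) with the required probability. In view of (S.6), it remains to bound

$$Z_n=\sup_{(a,b)\in\mathcal A}\Big|(P_N-P)\int A[a,b]\,\bar q\,d\nu\Big|,\qquad\bar q=q/p_X.$$

On the interval $I_\tau=U_\tau(K)$, both $a(\tau,\cdot)$ and $\partial_ua(\tau,\cdot)$ are $O(\varepsilon^{1/2})$. Write $a$ as its value at the left endpoint plus the integral of its derivative. This gives

$$Z_n\le C\varepsilon^{1/2}\int\Big[|(P_N-P)\bar q|+|(P_N-P)\bar q\dot gX_{-1}|+\int_{I_\tau}|(P_N-P)\bar qI(U_\tau\ge u)|\,du\Big]d\nu.$$

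By the Minkowski and Bernstein inequalities, for each fixed $k$ the $L^k$ norm of the right side is at most

$$C_k\varepsilon^{1/2}(n^{-1/2+1/8}+n^{-1+1/4})=O(n^{-9/16}).$$

Markov's inequality with $k=20$ shows that it exceeds $\eta_n/2$ with probability $O(1/n)$. ∎

### S.4. Proof of Theorem 2.1

*A fixed target.* Let $\ell$ be a fixed target in Step 1. Lemmas S.1 and S.4 and the law of large numbers give $\Gamma_\ell\le E\psi_\ell^2+o_P(1)$. In particular, $\operatorname{bias}_\ell=O_P(n^{-1/2})$.

For a fixed $A=A[a,b]$, we may take $\alpha=c\varepsilon$ in (S.7), and the right side is then $o_P(1)$. Expanding the square and using (2.3), we obtain

$$\begin{aligned}\frac1N\sum_iE[\{\xi_i^\ell-S_A(V_i,X_i)\}^2|\mathcal F]+N\operatorname{bias}_\ell^2&=\Gamma_\ell-2\ell(a,b)+\|A\|^2+o_P(1)\\&\le E(\psi_\ell-S_A)^2+o_P(1).\end{aligned}$$

The last expectation can be made arbitrarily small. Hence

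$$\frac1N\sum_iE[\{\xi_i^\ell-\psi_\ell(V_i,X_i)\}^2|\mathcal F]+N\operatorname{bias}_\ell^2=o_P(1).$$

The differences are conditionally independent and centered. By Lemma S.3,

$$\sqrt N\{\hat\ell-\ell(a_0,b_0)\}=N^{-1/2}\sum_i\psi_\ell(V_i,X_i)+o_P(1).\tag{S.8}$$

*The process.* By (S.3), a target $\sum_rc_rb_k(\tau_r)$ of generation $j\ge1$ is represented by $\sum_rc_r\omega_k(\tau_r,x)\delta_{\tau_r}$. Here $\sum_r c_r=0$, the three levels are within $C2^{-j}$ of each other, and $\omega_k/(p_Xf)$ is Lipschitz in $\tau$. Thus $\int\xi_{W_x}^2dv\le C2^{-j}$ for every $x$.

Lemma S.4 and a union bound give $\Gamma_\ell\le C2^{-j}+n^{-0.02}$ for all these targets, with probability tending to one. Generation $j$ has $O(2^j)$ targets. By Bernstein's inequality, the conditional expectation of the maximum over them of

$$\Big|N^{-1/2}\sum_i\xi_i^\ell\Big|+\sqrt N(\operatorname{bias}_\ell+\eta_n)$$

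is at most

$$C\{\sqrt j\,(2^{-j/2}+n^{-0.01})+jn^{-1/6}\}.\tag{S.9}$$

The targets are the Faber–Schauder coefficients of $b$. The hat functions within a generation are bounded by one and have disjoint interiors of support. Also, $b_0$ differs from its linear interpolant by $O(\delta^2)=o(n^{-1/2})$. The sum of (S.9) over $j_0<j\le J$ tends to zero as $n\to\infty$ and then $j_0\to\infty$. By Lemma S.3, the contribution of these generations to $\sqrt n(\hat b-b_0)$ is uniformly negligible in the same limit.

The generations up to $j_0$ obey (S.8). By (S.4), the Gaussian process with covariance $\Sigma$ has a continuous version, so its linear interpolants converge uniformly to it. The interpolants of $\tau\mapsto\psi_\tau$ also converge in $L^2$. Since $N/n\to1$, both conclusions of (ii) follow for $\tilde\gamma+\hat b$.

*Noncrossing.* At a node in $\tilde\Omega$, the zero weights give $\Gamma_\ell\le N\varepsilon^2$. Lemma S.3 and Bernstein's inequality then give $\sup|\hat a|=O_P(\varepsilon\sqrt{\log n})$. We also have $\sup|\hat b|=O_P(\varepsilon)$. Both interpolants therefore have Lipschitz constants

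$$O_P(\varepsilon\sqrt{\log n}/\delta)=O_P(n^{-1/24}\sqrt{\log n}).$$

Since $\tilde g$ has bounded second derivatives, $Q_{\tilde\theta+(\hat a,\hat b)}-\tilde Q$ has Lipschitz constant $o_P(1)$ in $\tau$, uniformly on $D$. As $\partial_\tau\tilde Q\ge1/B$, the full step satisfies (2.2) with probability tending to one. This proves (i) and (ii).

*Efficiency.* Fix $(a,b)$ with finite $C^s$ norm. For $\tau\in T$, put

$$G_t(\tau,x)=F\{Q_{\theta_0+t(a,b)}(\tau,x)|x\}.$$

Extend $G_t$ linearly so that $G_t(0,x)=0$ and $G_t(1,x)=1$. Round its two corners by cubic Hermite interpolation on intervals of length $|t|$ outside $T$. Then $\partial_\tau G_t$ is uniformly Lipschitz and equals $1+O(t)$.

For small $t$, the conditional distribution function $G_t^{-1}\{F(y|x),x\}$ satisfies Conditions 2 and 3 with parameter $\theta_0+t(a,b)$. Its likelihood ratio is $1/\partial_\tau G_t\{G_t^{-1}(V,X),X\}$. The difference quotient of this ratio at $t=0$ is bounded and converges almost surely to $S_{A[a,b]}$. The submodel is thus differentiable in quadratic mean with that score. Hence the coordinates of $\psi_\tau$ lie in the tangent space.

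Next take any submodel that is differentiable in quadratic mean with score $S$, and on which $\theta_t=\theta_0+t(a,b)+o(t)$ uniformly. For a simple family representing $\ell$, differentiate the identity

$$E_t\int[\tau-I\{Y\le Q_{\theta_t}(\tau,X)\}]\,W_X(d\tau)=0.$$

The integrand is bounded, and the result is $E(\xi^\mu S)=\ell(a,b)$. The proof of Lemma S.1 shows that $\psi_\ell$ is an $L^2$ limit of such $\xi^\mu$, so $E(\psi_\ell S)=\ell(a,b)$.

Thus $\psi_\tau$ is a gradient in the tangent space, that is, the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart 1998, Lemma 25.23). This proves (iii).

*Comparison.* We have $E(f\phi_k|U_\tau)=0$, and $E(f\dot g\phi_kX_{-1}^\top)$ is the identity matrix. By (S.1), $\{\tau-I(V\le\tau)\}\phi_k$ satisfies (2.3). Its projection on $\{S_A:A\in\mathcal T\}$ is therefore $\psi_\tau$, and $\Sigma(\tau,\tau)\le\Sigma_k(\tau)$. Direct calculation gives $E\phi_0\phi_1^\top=E\phi_1\phi_1^\top$, so $\Sigma_1\le\Sigma_0$. ∎

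### S.5. Proof of Theorem 3.1

Put $z=(\tau,U_\tau(x))$ and $h=h_n$. Since $R_\tau(h)\ge c$, we have $h\ge cn^{-1/4}$ and $r_n\ge cn^{-1/2}$. On $E_n$, all nodes near $z$ lie in $\tilde\Omega$.

Let a bar denote the bilinear average over the four nodes surrounding $z$. The interpolation error for $a_0$ is $O(\delta^2)$. By Lemma S.3 and Theorem 2.1(i), with probability tending to one,

$$\Big|\hat g(z)-g_0(z)-\frac1N\sum_i\xi_{\bar w_i}(V_i)\Big|\le\overline{\operatorname{bias}}+2\eta_n.\tag{S.10}$$

The Lipschitz constant of $\hat g$ is $O_P(1)$, so Theorem 2.1(ii) gives

$$\hat Q(\tau|x)-Q(\tau|x)=\hat g(z)-g_0(z)+O_P(n^{-1/2}).\tag{S.11}$$

It therefore suffices to prove $\Gamma_\ell=O_P\{R_\tau(h)\}$ at each of the four nodes $z_0=(\tau_0,u_0)$. Since $|\Lambda_{\tau_0}-\Lambda_\tau|\le C\delta=o(h)$, we have $R_{\tau_0}(h)\le2R_\tau(h)$.

Put $h_j=2^jh$, and let $t_j$ be the length of $\{t\in[0,1]:\Lambda_{\tau_0}(t)<h_j\}$. Summing a geometric series under the integral gives

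$$\tfrac12R_{\tau_0}(h)\le\sum_{j\ge0}t_j/h_j\le4R_{\tau_0}(h).\tag{S.12}$$

Choose $\rho>0$ and a smooth compactly supported density $\kappa_1$ on $\mathbb R^{p-1}$ such that, for $z_0$ near $z$, the set

$$\{x':|U_{\tau_0}(x')-u_0|\le2\rho,\ x'_{-1}\in\operatorname{supp}\kappa_1\}$$

lies in a fixed compact subset of $D^\circ$. Let $j_*$ be the first $j$ with $t_j=1$ or $h_j>\rho$. For $j<j_*$, continuity gives a level $\tau_j\in T$ with

$$|\tau_j-\tau_0|\le t_j,\qquad|\gamma_0(\tau_j)-\gamma_0(\tau_0)|=h_j.$$

Put $v_j=\{\gamma_0(\tau_0)-\gamma_0(\tau_j)\}/h_j$ and $d_j=(-v_j^\top\gamma_0(\tau_j),v_j^\top)^\top$. Then $d_j^\top\beta_0(\tau_j)=0$ and $d_j^\top\beta_0(\tau_0)=h_j$.

Take $k\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Put $k_h=k(\cdot/h)/h$ and $H(v)=\int_{-\infty}^v(k-k_2)$. As functions of the covariate, define

$$q_j=d_j^\top\nabla_x\Big\{h_j^{-1}H\Big(\frac{U_{\tau_0}-u_0}{h_j}\Big)\kappa_1(x_{-1})\Big\}=h_j^{-1}\{H'\kappa_1+H\,v_j^\top\nabla\kappa_1\}.$$

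Each $q_j$ is bounded by $C/h_j$ and is supported on a set of volume $O(h_j)$. Integration by parts in the first expression, and integration over $x_{-1}$ at fixed $U_{\tau_0}$ in the second, give

$$\int q_j\,a(\tau_j,U_{\tau_j})\,dx=0,\qquad \int q_j\,a(\tau_0,U_{\tau_0})\,dx=\int(k_{h_j}-k_{h_{j+1}})(u-u_0)\,a(\tau_0,u)\,du.$$

Consider the family

$$\mu_x=\sum_{j<j_*}q_j(x)(\delta_{\tau_0}-\delta_{\tau_j})+k_{h_{j_*}}(U_{\tau_0}-u_0)\kappa_1(x_{-1})\,\delta_{\tau_0}.$$

The kernels telescope. By (S.3), whenever $\|(a,b)\|_{C^s}\le2B$,

$$(\Pi^*\mu)(A[a,b])=\int k_h(u-u_0)a(\tau_0,u)\,du=a(z_0)+O(h^s).$$

The three integrals in the definition of admissibility are $O(\log n)$, $O(h^{-1/2})$ and $O(h^{-1})$. Thus $\Pi^*\mu$ is admissible.

For $i\le j$, the covariance of $\xi_{\delta_{\tau_0}-\delta_{\tau_i}}(V)$ and $\xi_{\delta_{\tau_0}-\delta_{\tau_j}}(V)$ has modulus at most $t_i$. Also $\int|q_iq_j|\le C/h_j$. Apply (S.1) with $A$ in place of $fA$, and use (S.2) and the boundedness of $\Pi$. This gives

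$$E(\xi^{\Pi^*\mu})^2\le C\iint\xi_{\mu_x}^2(v)\,dv\,dx\le C\Big(\sum_{i\le j<j_*}\frac{t_i}{h_j}+\frac1{h_{j_*}}\Big)\le CR_\tau(h).$$

The last step uses (S.12) and $1/h_{j_*}\le t_{j_*}/h_{j_*}+1/\rho$. Lemma S.4 and Markov's inequality now give $\Gamma_\ell=O_P\{R_\tau(h)+nh^{2s}\}=O_P\{R_\tau(h)\}$. ∎

### S.6. Proof of Theorem 3.2

Keep $z=(\tau,U_\tau(x))$, and let $z_0=(\tau_0,u_0)$ be any of the boundedly many nodes within $3\delta$ of $z$. We use the radial flow and the logarithmic cutoff from the classical calculation of planar capacity.

*Upper bound for $\Gamma_\ell$.* Take a nonnegative $\chi\in C_c^\infty(D^\circ)$ with $\chi<p_Xf^2(\tau,\cdot)$ on its support. Define $M_\chi$ by (3.1) with $\chi$ in place of $p_Xf^2$. It is continuously differentiable, and $\chi$ can be chosen to make $M_\chi(z)$ arbitrarily close to $M(z)$.

For $z'\in\mathbb R^2$, put

$$M_0=M_\chi(z_0),\qquad v=z'-z_0,\qquad r=(v^\top M_0^{-1}v)^{1/2},\qquad c_0=(2\pi\sqrt{\det M_0})^{-1}.$$

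Fix $\rho$ so small that, on $\{r\le\rho\}$, the level is interior to $T$, $M_\chi$ is uniformly positive definite, and $\chi\le p_Xf^2$.

Choose $k\in C_c^\infty(1/2,1)$ with $\int yk(y)dy=1$ and $\int y^{1+j}k(y)dy=0$ for $1\le j<s$. Put $\bar k(t)=\int_0^tyk(y)dy$ and $h=n^{-1/(2s)}$. Define

$$K_t=c_0t^{-2}k(r/t),\qquad \mathbf J=-c_0\{\bar k(r/h)-\bar k(r/\rho)\}\,v/r^2.$$

The kernel $K_h$ has integral one and vanishing moments of orders $1,\dots,s-1$. The field $\mathbf J$ is smooth and supported in $\{h/2\le r\le\rho\}$. Since $\operatorname{div}(v/r^2)=0$ for $v\ne0$, we have $-\operatorname{div}\mathbf J=K_h-K_\rho$.

Evaluate functions of $z'$ at $(t,U_t(x))$, and set

$$\varphi=\chi\,e^\top M_\chi^{-1}\mathbf J,\qquad q_1=\chi K_\rho/(M_\chi)_{11},\qquad \mu_x(dt)=(-\partial_t\varphi+q_1)\,dt.$$

Then $\mu(A)=\iint(\varphi\,\partial_tA+q_1A)$. Using $\partial_tA[a,0]=e^\top\nabla a$ and integrating over the hyperplanes $\{U_t=u\}$, we obtain, for $\|(a,b)\|_{C^s}\le2B$,

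$$(\Pi^*\mu)(A[a,b])=\int(\mathbf J^\top\nabla a+K_\rho a)=\int K_ha=a(z_0)+O(n^{-1/2}).$$

With $\varrho=|t-\tau_0|+|U_t-u_0|+h$, we have $|\varphi|\le C/\varrho$ and $|\partial_t\varphi|\le C/\varrho^2$. The three admissibility integrals are again $O(\log n)$, $O(h^{-1/2})$ and $O(h^{-1})$. Moreover,

$$\|\varphi(t,\cdot)\|_1\le C(1+|\log|t-\tau_0||),\qquad \|\varphi(t,\cdot)\|_2\le C|t-\tau_0|^{-1/2}.$$

The first bound is square integrable in $t$, so $|\mu(A[0,b_A])|\le C\|b_A\|_{H^1}\le C\|A\|$. The second is integrable in $t$. Since $\partial_tA=f^{-1}\partial_t(fA)+O(|A|)$, the Cauchy–Schwarz inequality gives

$$|\mu(\Pi A)|\le\Big[\Big\{\iint\frac{\varphi^2}{p_Xf^2}\Big\}^{1/2}+C\Big]\|A\|.$$

Because $\chi\le p_Xf^2$ and $M_\chi^{-1}=M_0^{-1}+O(r)$, polar coordinates give

$$\iint\frac{\varphi^2}{p_Xf^2}\le\int\mathbf J^\top M_\chi^{-1}\mathbf J=c_0\log(1/h)+O(1).$$

By (S.2), $E(\xi^{\Pi^*\mu})^2\le\{c_0/(2s)+o(1)\}\log n$.

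The summands of the empirical variance in Lemma S.4 are $O(n^{1/2})$ and have mean $O(\log n)$. By Chebyshev's inequality, their average differs from its mean by $o_P(1)$. Letting $M_\chi(z)$ approach $M(z)$, we conclude that

$$\Gamma_\ell\le\{\sigma^2+o_P(1)\}\log n.\tag{S.13}$$

*Lower bound for the variance.* Now define $r$ with center $z$ and matrix $M(z)$. Put

$$\alpha_n=\frac{\log n}{\sqrt n},\qquad h_*=\alpha_n^{1/s},\qquad L_n=\log\frac1{h_*\log n}\sim\frac{\log n}{2s}.$$

Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. The number $c_\zeta=\int\zeta'^2$ can be made arbitrarily close to one. Let

$$a_n=\zeta\{\log(r/h_*)/L_n\},\qquad A_n=A[a_n,0].$$

Then $a_n=1$ for $r\le h_*$, and $a_n=0$ for $r\ge1/\log n$. Its derivatives of order $j\ge1$ are $O(L_n^{-1}h_*^{-j})$. In particular, $\alpha_n(a_n,0)\in\mathcal A$, and $a_n(z_0)=1$.

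We have $\iint A_n^2=O\{(\log n)^{-2}\}$. The matrix $M$ is continuous at $z$ by dominated convergence, because a hyperplane through $D^\circ$ meets $\partial D$ in a null subset of that hyperplane. Therefore

$$\|A_n\|^2\sim\int\nabla a_n^\top M\nabla a_n\sim\frac{2\pi\sqrt{\det M(z)}\,c_\zeta}{L_n}\sim\frac{c_\zeta}{\sigma^2\log n}.\tag{S.14}$$

The same equivalence holds in probability for $P_N\int S_{A_n}^2(v,X)\,dv$, since its summands are $O(n^{1/2})$.

Let $\bar{\mathbf w}$ be a nonrandom convex combination of the solutions at the nodes $z_0$. By (S.13), their biases are $o_P(\alpha_n)$. Apply (S.7) with $\alpha=\alpha_n$, average, and use the Cauchy–Schwarz inequality:

$$1+o_P(1)\le\operatorname{var}(\bar{\mathbf w})\,\frac{c_\zeta+o_P(1)}{\sigma^2\log n}.$$

By convexity and (S.13), we also have

$$\operatorname{var}(\bar{\mathbf w})+N\,\overline{\operatorname{bias}}^{\,2}\le\{\sigma^2+o_P(1)\}\log n.$$

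Letting $c_\zeta\downarrow1$ gives

$$\operatorname{var}(\bar{\mathbf w})/\log n\xrightarrow{P}\sigma^2,\qquad \overline{\operatorname{bias}}=o_P(\sqrt{\log n/n}).$$

The summands in (S.10) are conditionally independent, centered, and bounded by $n^{1/3}$. Lindeberg's theorem and (S.11) give both normal limits. A node nearest to $(\tau,x^\top\hat\beta(\tau))$ is within $3\delta$ of $z$ with probability tending to one, which gives the last assertion. ∎

### S.7. Proof of Theorem 3.3

*Uniformity of the upper bounds.* For small $d$, the constants in Conditions 1–3 and the function $\kappa$ can be chosen in common over $\mathcal P(d)$. Lemmas S.2–S.4, the bound (S.9), and the noncrossing argument are then uniform. So is the bound $\sup_T|\hat\gamma-\gamma_0|=O_P(n^{-1/2})$, since the families $\omega_k\delta_\tau$ also give $\Gamma_\ell\le C$ in generation 0. Hence Section S.5 is uniform.

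Along any sequence $P_n\in\mathcal P(d_n)$ with $d_n\to0$, the functions $f$ and $M$ converge uniformly. Section S.6 then applies with the same $\chi$ and $\zeta$, and gives the same normal limit. This proves the attainment claim in (ii).

*Likelihood ratios.* Let $P_a\in\mathcal P(d)$ and $A=A[a,0]$. If $V\notin T$, the likelihood ratio is one. Otherwise let $V^*$ solve $(Q+A)(V^*,X)=Y$. Then $|V^*-V|\le B|A(V,X)|$, and

$$\frac{dP_a}{dP_0}=\frac{\partial_\tau Q(V|X)}{\partial_\tau(Q+A)(V^*,X)}=1+S_A+O(|A|+|\partial_\tau A|^2),\tag{S.15}$$

where the right side is evaluated at $(V,X)$. Since $A$ vanishes at the ends of $T$, Poincaré's inequality gives

$$\chi^2(P_a,P_0)\le C\iint(\partial_\tau A)^2.\tag{S.16}$$

*Lower bound in (i).* Use $h=h_n$, $h_j$ and $t_j$ from (S.12), with $\tau_0=\tau$. Choose $\rho>0$ smaller than the distance from $\tau$ to the ends of $T$, and such that (3.2) holds for $t\le\rho$. Put $s_j=\min(t_j,\rho)$. Then $s_j\ge ch$ because $\gamma_0$ is Lipschitz. Also,

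$$R_*:=\sum_{j\ge0}s_j/h_j\asymp R_\tau(h),\qquad \int_{|t-\tau|\le s_j}|\gamma_0'(t)|^2dt\le Ch_j^2/s_j.$$

Take $k\in C_c^\infty(-1,1)$ with $k(0)=1$. For the fixed point $x$, define

$$a_*(t,u)=\sum_{j\ge0}\frac{s_j}{h_j}\,k\Big(\frac{t-\tau}{s_j}\Big)\,k\Big(\frac{u-U_t(x)}{h_j}\Big).$$

Then $a_*(\tau,U_\tau(x))=R_*$ and $\|a_*\|_{C^s}\le CR_*h^{-s}$. Let $I_j$ be the indicator of

$$\{(t,x'):\ |t-\tau|\le s_j,\ |(x'-x)^\top\beta_0(t)|\le h_j\}.$$

These sets increase with $j$, and their sections in $D$ have volume $O(h_j)$. Differentiation gives

$$|\partial_tA[a_*,0]|\le C\sum_j\{h_j^{-1}+|\gamma_0'(t)|\,s_jh_j^{-2}\}I_j.$$

Squaring the two sums separately, we obtain

$$\iint(\partial_tA[a_*,0])^2\le C\sum_{i\le j}\Big(\frac{s_i}{h_j}+\frac{s_jh_i}{h_j^2}\Big)\le CR_*.$$

Take $a=c_1h^sa_*/R_*$ with $c_1$ small. Then $P_a\in\mathcal P(d)$, and its conditional quantile at $(\tau,x)$ differs from that of $P_0$ by $c_1r_n(\tau)$. By (S.16),

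$$\chi^2(P_a,P_0)\le Cc_1^2h^{2s}/R_*\le Cc_1^2/n.$$

For small $c_1$, the two $n$-fold product laws are within $1/2$ in total variation. Any estimator therefore errs by at least $c_1r_n(\tau)/2$ with probability at least $1/4$ under one of them.

*Lower bound in (ii).* Take $a_n$ from Section S.6, and put $\alpha=\sqrt{\log n/n}$. For fixed $t\in\mathbb R$, the perturbation $t\alpha a_n$ tends to zero in $C^s$ and changes the target by $t\alpha$.

By (S.14) and (S.15), its likelihood ratio is $1+t\alpha S_{A_n}+\mathrm{rem}$. The remainder is centered and satisfies $nE(\mathrm{rem}^2)\to0$. Both added terms tend uniformly to zero. The log likelihood ratio of the sample is consequently

$$tZ_n-\tfrac12t^2\mathcal I+o_P(1),\qquad Z_n=\alpha\sum_{i\le n}S_{A_n}(V_i,X_i)\xrightarrow{L}\mathcal N(0,\mathcal I),\qquad \mathcal I=c_\zeta/\sigma^2.$$

Under such an expansion, the Hájek–Le Cam theorem applies (van der Vaart and Wellner 1996, Theorem 3.11.5). It states that, for any estimators $\check t_n$, the supremum over finite sets $\mathcal K\subset\mathbb R$ of $\liminf_n\max_{t\in\mathcal K}E_tL(\check t_n-t)$ is at least $EL(Z/\sqrt{\mathcal I})$. Let $c_\zeta\downarrow1$. ∎

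### S.8. Proof for Example 1

Let $q_\epsilon$ be the quantile function of $\epsilon$, and let $U=X^\top\beta_0$. Then

$$f(t,X)=\frac1{\sigma_0(U)q_\epsilon'(t)},\qquad \dot g(t,X)=m_0'(U)+q_\epsilon(t)\sigma_0'(U).$$

Suppose that $c^\top\{\Sigma_1(\tau)-\Sigma(\tau,\tau)\}c=0$ for some $c\ne0$. By the projection argument in Section S.4, $\{\tau-I(V\le\tau)\}c^\top\phi_1=S_A$ for some $A\in\mathcal T$. Integrating in $V$ gives

$$A(t,X)=\{\min(t,\tau)-t\tau\}\,c^\top\phi_1/f(t,X).$$

Fix $t\in T$ with $t\ne\tau$. The right side equals $\dot g(\tau,X)\,v^\top X^{(1)}$ for some nonzero vector $v$.

By (S.3) and continuity, $\Pi A(t,\cdot)$ is a function of $U$ for every $A\in\mathcal T$. Hence $A(t,X)$ is also a function of $U$ plus $\dot g(t,X)X_{-1}^\top b_A(t)$. Given $U$, the vector $X_{-1}$ has a density. Its coefficients in the two expressions must therefore agree:

$$\dot g(\tau,X)\,v=\dot g(t,X)\,b_A(t)\quad\text{almost surely}.$$

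Thus $m_0'+q_\epsilon(\tau)\sigma_0'$ and $m_0'+q_\epsilon(t)\sigma_0'$ are linearly dependent. Since $q_\epsilon(t)\ne q_\epsilon(\tau)$, so are $m_0'$ and $\sigma_0'$, a contradiction. ∎

## References

Bondell, H., Reich, B., and Wang, H. (2010), "Noncrossing Quantile Regression Curve Estimation," *Biometrika*, 97, 825–838.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of Classification: A Survey of Some Recent Advances," *ESAIM: Probability and Statistics*, 9, 323–375.

Chamberlain, G. (1987), "Asymptotic Efficiency in Estimation With Conditional Moment Restrictions," *Journal of Econometrics*, 34, 305–334.

Chao, S.-K., Volgushev, S., and Cheng, G. (2017), "Quantile Processes for Semi and Nonparametric Regression," *Electronic Journal of Statistics*, 11, 3272–3331.

Chaudhuri, P., Doksum, K., and Samarov, A. (1997), "On Average Derivative Quantile Regression," *Annals of Statistics*, 25, 715–744.

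Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Davies, P. L., and Kovac, A. (2001), "Local Extremes, Runs, Strings and Multiresolution," *Annals of Statistics*, 29, 1–65.

Dette, H., and Volgushev, S. (2008), "Non-Crossing Non-Parametric Estimates of Quantile Curves," *Journal of the Royal Statistical Society*, Series B, 70, 609–627.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Giessing, A., and Wang, J. (2023), "Debiased Inference on Heterogeneous Quantile Treatment Effects With Regression Rank Scores," *Journal of the Royal Statistical Society*, Series B, 85; arXiv:2102.01753.

Hall, P., and Yatchew, A. (2007), "Nonparametric Estimation When Data on Derivatives Are Available," *Annals of Statistics*, 35, 300–323.

Hirshberg, D. A., and Wager, S. (2021), "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49, 3206–3227.

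Jiang, R., and Yu, K. (2023), "No-Crossing Single-Index Quantile Regression Curve Estimation," *Journal of Business & Economic Statistics*, 41, 309–320.

Koenker, R. (2005), *Quantile Regression*, Cambridge University Press.

Kong, E., and Xia, Y. (2012), "A Single-Index Quantile Regression Model and Its Estimation," *Econometric Theory*, 28, 730–768.

Luo, R., Baek, S., and Ma, Y. (in press), "Locally Efficient Estimators for Partially Linear Single Index Quantile Regression," *Statistica Sinica*, doi:10.5705/ss.202025.0456.

Luo, W., Li, B., and Yin, X. (2014), "On Efficient Dimension Reduction With Respect to a Statistical Functional of Interest," *Annals of Statistics*, 42, 382–412.

Ma, S., and He, X. (2016), "Inference for Single-Index Quantile Regression Models With Profile Optimization," *Annals of Statistics*, 44, 1234–1268.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

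van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Wang, Z., Chen, K., Lin, Y., and Ying, Z. (in press), "Semiparametric Efficient Estimation of Quantile Regression," *Statistica Sinica*, doi:10.5705/ss.202024.0378; see also arXiv:1705.09599.

Wu, T., Yu, K., and Yu, Y. (2010), "Single-Index Quantile Regression," *Journal of Multivariate Analysis*, 101, 1607–1621.
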